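\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=27mm]{geometry}

\newcommand{\exn}{{\bf E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\topr}{\stackrel{P}{\longrightarrow}}
\newcommand{\todi}{\stackrel{d}{\longrightarrow}}
\newcommand{\BB}{\overline{B^{H,\tau}}}
\newcommand{\BBk}{\overline{B^{H_k,\tau_k}}}
\newcommand{\bP}{\overline{\Phi}}

\newtheorem{theo}{Theorem}
\newtheorem{lemo}{Lemma}

\title{On the maximum of fractional Brownian motion with small Hurst parameter over an arbitrary finite set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the expected maximum of the fractional Brownian motion with Hurst parameter $H\le 1/4$ over any finite set $\tau\subset(0,1]$ is within an absolute constant of a deterministic minimax functional $m_H(\tau)$. As $H\to0$, the maximum centered by $m_H(\tau)$ is asymptotically normal with variance $1/2$ under a non-clustering condition on $\tau$, which is also necessary when $H\ln\min\tau\to0$. For uniform grids the condition holds however fast the number $n$ of points tends to infinity, and the centering $\sqrt{\ln n}$ is valid if and only if $2H\ln n\le 1+o(H^{1/6})$. For uniform grids with $2H\ln n\le\lambda_0<1$ we also prove the second order approximation suggested by Borovkov and Zhitlukhin.
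\end{abstract}

\section{Introduction}

Denote by $\{B^H_t\}_{t\ge0}$ the fractional Brownian motion (fBM) with Hurst parameter $H$, that is, the continuous zero-mean Gaussian process with $B^H_0=0$ and $\exn(B^H_t-B^H_s)^2=|t-s|^{2H}$. Small values of $H$ arise in rough volatility models (see, e.g.,~\cite{NR}), where the process is observed at finitely many times. For a grid $\tau=\{t_1<\dots<t_n\}\subset(0,1]$, put
\[
\BB:=\max_{t\in\tau}B^H_t,\qquad \delta(\tau):=\min_{1\le i\le n}(t_i-t_{i-1}),\quad t_0:=0 .
\]
The grid $\{i/n\}_{i=1}^n$ is called uniform. Below, $\zeta_0,\zeta_1,\dots$ are independent random variables with the standard normal distribution function $\Phi$.

When $\tau$ is fixed and $H\to0$, the values $B^H_{t_i}$ converge jointly in law to $(\zeta_i-\zeta_0)/\sqrt2$, see~\cite{BMNZ1}. Borovkov and Zhitlukhin~\cite{BZ} let the grid grow as well. Their theorem gives two stochastic bounds, which together state that
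\begin{equation}
\BB-\sqrt{\ln n}\todi\zeta_0/\sqrt2
\label{BZ}
\end{equation}
when $n\to\infty$, $H(\ln n)^2\to0$ and $H\ln\delta(\tau)\to0$. (For non-uniform grids this needs a correction, see Section~2.) Their simulations on uniform grids pointed to a more accurate approximation,
\begin{equation}
D_n(x):=(\Lambda_n*\Phi)(\sqrt2x),\qquad \Lambda_n(x):=\exp\bigl(-e^{-a_n(x-b_n)}\bigr),
\label{Dn}
\end{equation}
where $b_n:=\Phi^{-1}(1-1/n)$ and $a_n:=b_n+1/b_n$. They left its justification open.

For the maximum over the whole of $[0,1]$, the expectation was shown in~\cite{BMNZ1,BMNZ2} to be of order $H^{-1/2}$. Numerical evidence for a normal limit with variance $1/2$ is given in~\cite{MM}. After renormalization, $B^H$ converges as $H\to0$ to an essentially log-correlated field~\cite{NR,HN}. Normal limits for the maxima of a fixed strongly correlated Gaussian process over growing domains were obtained in~\cite{MY,HM,LM}. Finally, the majorizing measure theorem~\cite{Ta} gives $\exn\BB$ for every $\tau$, but only up to a constant factor.

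What replaces $\sqrt{\ln n}$ when the grid is large or irregular, and when does the normal limit persist? We find a centering that is accurate to an additive constant for all grids and all $H\le1/4$. It is accurate to $o(1)$ as $H\to0$ when the grid is not dominated by a tight cluster. This yields a necessary and sufficient condition for~\eqref{BZ}. We then justify~\eqref{Dn} for uniform grids with $2H\ln n$ below and bounded away from~$1$.

\section{The main results}

For a non-decreasing function $I:[0,1]\to[0,\infty]$, set
\[
\Psi(I):=\sup\Bigl\{\int_0^1v(s)\,ds:\ \int_0^sv^2(u)\,du\le I(s)\ \text{ for all }s\in[0,1]\Bigr\}.
\]
For a probability measure $\mu$ on $\tau$, write $\mu(t,r):=\mu([t-r,t+r])$. Our centering is
\[
m_H(\tau):=\min_\mu\max_{t\in\tau}\Psi(I_{\mu,t}),\qquad\text{where}\quad
I_{\mu,t}(s):=-\ln\mu\bigl(t,(1-s)^{1/(2H)}\bigr).
\]
Let $\rho_H(\tau)$ be the infimum of those $\ep\in(0,1)$ for which
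\begin{equation}
m_H(\tau\cap J)\le m_H(\tau)-1/\ep\quad\text{for all $J=(x,y]$ meeting $\tau$ with }|J|^{2H}\le1-\ep,
\label{rho}
\end{equation}
with $\inf\emptyset:=1$. Clearly, \eqref{rho} holds for every $\ep\in(\rho_H(\tau),1)$. A small value of $\rho_H(\tau)$ means that no very short interval comes close to accounting for $m_H(\tau)$ on its own.

\begin{theo}
{\rm (i)} There is an absolute constant $C$ such that, for all $H\in(0,1/4]$ and all finite non-empty $\tau\subset(0,1]$,
\begin{equation}
\exn\Bigl|\BB-m_H(\tau)-\int_0^1B^H_t\,dt\Bigr|\le C\bigl(\rho_H(\tau)+H\bigr)^{1/9}.
\label{main}
\end{equation}
In particular, $|\exn\BB-m_H(\tau)|\le 2C$.

\smallskip
{\rm (ii)} Let $H_k\to0$ and let $\tau_k\subset(0,1]$ be finite non-empty sets. If $\rho_{H_k}(\tau_k)\to0$, then
\begin{equation}
\BBk-m_{H_k}(\tau_k)\todi\zeta_0/\sqrt2 .
\label{clt}
\end{equation}
Conversely, $\rho_{H_k}(\tau_k)\to0$ whenever, for some constants $c_k$, one of the following holds:
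\begin{itemize}
\item[\rm (a)] $\BBk-c_k-\int_0^1B^{H_k}_t\,dt\topr0$;
\item[\rm (b)] $\BBk-c_k\todi\zeta_0/\sqrt2$ and $H_k\ln\min\tau_k\to0$.
\end{itemize}
\end{theo}

For grids that are not too irregular, the centering has a closed form. Put
\[
m^*(H,n):=\begin{cases}\sqrt{\ln n},&2H\ln n\le1,\\[1mm]
(2-\sqrt e\,n^{-H})/\sqrt{2H},&2H\ln n>1.\end{cases}
\]

\begin{theo}
Let $H_k\to0$ and let $\tau_k\subset(0,1]$ consist of $n_k\to\infty$ points. Write $\delta_k:=\delta(\tau_k)$, $m_k:=m_{H_k}(\tau_k)$ and $m_k^*:=m^*(H_k,n_k)$.

\smallskip
{\rm (i)} Relation~\eqref{BZ} holds along this sequence if and only if $m_k-\sqrt{\ln n_k}\to0$.

\smallskip
{\rm (ii)} One has $(n_k\delta_k)^{H_k}m^*_k-o(1)\le m_k\le m_k^*+o(1)$. If $H_k\ln(n_k\delta_k)\to0$, then \eqref{clt} holds.

\smallskip
{\rm (iii)} If $m_k^*H_k\ln(n_k\delta_k)\to0$, as is the case for uniform grids, then
\[
\BBk-m^*_k\todi\zeta_0/\sqrt2,
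\]
and \eqref{BZ} holds if and only if $(2H_k\ln n_k-1)_+=o(H_k^{1/6})$.
\end{theo}

Thus, on uniform grids, the range $\ln n=o(H^{-1/2})$ of~\cite{BZ} extends to $\ln n\le 1/(2H)+o(H^{-5/6})$ and no further. Beyond that range the limit law stays the same, but the centering changes.

The factor $m_k^*$ in the assumption of part~(iii) cannot be dropped. Take $\tau=\{i\delta\}_{i=1}^n$ with $H=(\ln n)^{-3}$ and $n\delta=\exp(-(\ln n)^{11/4})$. By self-similarity, $\BB$ is distributed as $\exp(-(\ln n)^{-1/4})$ times the maximum over the uniform grid, so that $\BB-\sqrt{\ln n}\topr-\infty$. Here $H(\ln n)^2\to0$ and $H\ln\delta\to0$. So part~(ii) of the theorem in the arXiv version of~\cite{BZ}, whose proof at one point uses $t_i=i/n$, does not hold for all the non-uniform grids it allows. Under its assumptions, Theorem~2(ii) supplies the correct centering.

\begin{theo}
For each $\lambda_0\in(0,1)$ there are positive constants $c,C,n_0$ such that, for the uniform grid $\tau$ with $n\ge n_0$ points and $2H\ln n\le\lambda_0$,
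\[
cH\sqrt{\ln n}-\frac{C}{(\ln n)^{3/2}}\le\sup_x\bigl|\pr(\BB\le x)-D_n(x)\bigr|\le CH\sqrt{\ln n}+\frac{C}{(\ln n)^{3/2}} .
\]
In the same range, as $n\to\infty$,
\[
\sup_x\bigl|\pr(\BB\le x)-\Phi\bigl(\sqrt2(x-\sqrt{\ln n})\bigr)\bigr|\sim\frac{\ln\ln n}{4\sqrt{\pi\ln n}} .
\]
\end{theo}

So the error of $D_n$ is of smaller order than that of the normal law throughout this range. For $H=(\ln n)^{-2}$, the case simulated in~\cite{BZ}, it is $O((\ln n)^{-3/2})$.

Several ingredients of the proofs come from earlier work. The minimax over measures is modelled on majorizing measures~\cite{Ta}, and equalizing such functionals by a fixed point argument appears in~\cite{Be}. The functional $\Psi$ and its convex hull formula are known from generalized random energy models and time-inhomogeneous branching random walks~\cite{BK,Ma}. Corridors of cube-root width are used in~\cite{FZ,Ma}, and weighted second moments on irregular trees in~\cite{LP}. We decompose the covariance over scales as in~\cite{BM}, and control lower tails by Ehrhard's inequality as in~\cite{PV}. Comparing the maximum with the sample average is an idea from~\cite{HM}. We do not claim that the exponent $1/9$ in~\eqref{main} is optimal.

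\section{The proofs of the theorems}

Write $\alpha:=2H$, $L:=\ln n$, $m:=m_H(\tau)$ and $\bP:=1-\Phi$. The letters $c,C$ denote positive absolute constants that may change from line to line. Lemmas 1--3 are proved in the Appendix.

As the kernels $(1-|t-t'|/\ell)_+$ are positive definite, there exist independent zero-mean Gaussian families $\{Y_t\}$ and $\{X_t(s)\}$, $t,s\in[0,1]$, with
\[
\exn Y_tY_{t'}=1-|t-t'|,\qquad
\exn X_t(s)X_{t'}(s')=\int_0^{s\wedge s'}\Bigl(1-\frac{|t-t'|}{(1-u)^{1/\alpha}}\Bigr)_+du .
\]
We take them independent of the $\zeta_i$. Each $X_t(\cdot)$ is a standard Brownian motion (BM). The increments of $X_t$ and $X_{t'}$ after time $1-|t-t'|^\alpha$ are independent of each other and of the past of both processes. With $x=|t-t'|$, one has $(1-\alpha)\exn X_t(1)X_{t'}(1)=1-\alpha-x^\alpha+\alpha x$. Therefore
\[
Z_t:=\sqrt\alpha\,Y_t+\sqrt{1-\alpha}\,X_t(1)\quad\text{satisfies}\quad \exn Z_tZ_{t'}=1-|t-t'|^\alpha .
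\]
Taking a continuous version of $Z$, we may assume that $B^H_t=(Z_t-Z_0)/\sqrt2$. Put $M:=\max_{t\in\tau}Z_t$ and $F(u):=\pr(M\le u)$. Since $1-x^\alpha\le\alpha\ln(1/x)$, we have
\begin{equation}
\sqrt2\Bigl(\BB-\int_0^1B^H_tdt\Bigr)=M-\int_0^1Z_tdt,\qquad \exn\Bigl(\int_0^1Z_tdt\Bigr)^2\le\frac{3\alpha}2 .
\label{red}
\end{equation}
We will also need the process
\begin{equation}
Z'_t:=Z_t+(1-t^\alpha)(\zeta_0-Z_0),
\label{Zp}
\end{equation}
which has the law of $Z$ and is independent of $Z_0$. Its maximum over $\tau$ is denoted by~$M'$.

We use three classical facts about a zero-mean Gaussian vector $\xi$ with unit variances.
\begin{itemize}
\item Slepian's lemma~\cite{Sl}: $\pr(\xi_i\le u_i\text{ for all }i)$ does not decrease when the correlations increase.
\item Concentration~\cite[Theorem~7.1]{Le}: $\pr(\pm(\max_i\xi_i-\exn\max_i\xi_i)\ge y)\le e^{-y^2/2}$ for $y\ge0$.
\item Ehrhard's inequality~\cite{Eh}: $u\mapsto\Phi^{-1}(\pr(\max_i\xi_i\le u))$ is concave.
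\end{itemize}
By the last fact, $F$ is log-concave and $M\deq q(\zeta_0)$ for an increasing convex function $q$. By concentration, $\limsup_{x\to\infty}q(x)/x\le1$, so the slope of $q$ never exceeds~$1$.

\subsection*{Proof of Theorem 1}

(i) Given $A\ge4$ and a measure $\mu$ charging every point of $\tau$, let $\cE_t$ be the convex minorant of $I_{\mu,t}+A$ from Lemma~1, and put $\theta_t:=(2\cE_t')^{1/2}$. Since $I_{\mu,t}$ is a step function, $\theta_t$ is a non-decreasing step function. Lemma~1(a) and the bounds $\cE_t'(s)\ge\cE_t(s)/s\ge A$ give
\begin{equation}
\int_0^1\theta_t(s)\,ds=\sqrt2\,\Psi(I_{\mu,t}+A),\qquad \theta_t^2\ge2\max(A,\cE_t).
\label{theta}
\end{equation}

\emph{Step 1.} First we show that
\begin{equation}
\pr\bigl(Z_t\le\sqrt2\,\Psi(I_{\mu,t}+A)+CA^{-1/6}\ln A\ \text{ for all }t\in\tau\bigr)\ge1-e^{-A}.
\label{up}
\end{equation}
For $t\ne t'$, let $Q(t,t')$ be the smallest dyadic interval $((i-1)2^{-j},i2^{-j}]$ containing both points. Let $V_t$, $t\in\tau$, be a branching family of BMs, in which $V_t$ and $V_{t'}$ coincide until time $1-|Q(t,t')|^\alpha$ and move independently afterwards. Then $\exn V_t(1)V_{t'}(1)\le\exn Z_tZ_{t'}$. By Slepian's lemma, it suffices to prove~\eqref{up} with $V_t(1)$ in place of $Z_t$.

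For $s\in[0,1]$, split $\tau$ into the classes of points that have not separated before time $s$. For $s<1$, these are cut out by the dyadic intervals whose length $\ell$ satisfies $\ell\le(1-s)^{1/\alpha}<2\ell$. For $s=1$, they are singletons. The $2\ell$-neighborhood of such an interval consists of five intervals of length $\ell$, so in both cases
\begin{equation}
\sum_{\text{classes }Q}\ \max_{t\in Q}e^{-I_{\mu,t}(s)}\le5 .
\label{five}
\end{equation}

Set $p_j:=j^{3/2}$, $j_0:=\lfloor(2A)^{1/3}\rfloor$ and $\kappa_j:=\sum_{i=j_0}^j\ln(12i^2)$. Let $G_j$ be the set of multiples of $2^{-k}$ in $[0,1]$, where $j^2\le2^k<2j^2$. Then $G_j\subset G_{j+1}$ and $|G_j|\le2j^2$. For any $j\ge j_0$ and any sequence $0=\sigma_{j_0-1}\le\sigma_{j_0}\le\dots\le\sigma_j$ with $\sigma_i\in G_i$, consider
\[
\xi_{t,j}:=\sum_{i=j_0}^j\Bigl[p_i\bigl(V_t(\sigma_i)-V_t(\sigma_{i-1})\bigr)-\frac{p_i^2}2(\sigma_i-\sigma_{i-1})\Bigr].
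\]
This variable depends on $t$ only through its class at time $\sigma_j$, and $\exn e^{\xi_{t,j}}=1$. By Markov's inequality and~\eqref{five}, the inequalities
\begin{equation}
\xi_{t,j}\le I_{\mu,t}(\sigma_j)+A+\kappa_j
\label{good}
\end{equation}
hold for all $t$, all $j$ and all such sequences, outside an event of probability at most
\[
\sum_{j\ge j_0}5e^{-A-\kappa_j}\prod_{i=j_0}^j2i^2=5e^{-A}\sum_{k\ge1}6^{-k}=e^{-A}.
\]

Assume that they all hold and fix $t$. Let $s_j$ be the length of the interval $\{s:\theta_t(s)<p_{j+1}\}$. Then $s_{j_0-1}=0$ by~\eqref{theta}, $s_N=1$ for some $N$, and $p_j\le\theta_t<p_{j+1}$ on $(s_{j-1},s_j)$. Choose $\sigma_j$ to be the largest point of $G_j$ not exceeding $s_j$. This sequence is non-decreasing, $\sigma_N=1$ and $s_j-\sigma_j\le j^{-2}$.

If $0<s_j<1$, then $\cE_t$ is not affine near $s_j$. So Lemma~1(a) gives $\cE_t(s_j)=I_{\mu,t}(s_j)+A$ whenever $s_j>0$, and \eqref{good} yields
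\[
\xi_{t,j}\le\cE_t(s_j)+\kappa_j,\qquad j_0\le j\le N
\]
(if $s_j=0$, then $\xi_{t,j}=0$ and the bound is trivial). With $\xi_{t,j_0-1}:=0$, we have
\[
V_t(1)=\sum_{j=j_0}^N\frac{\xi_{t,j}-\xi_{t,j-1}}{p_j}+\sum_{j=j_0}^N\frac{p_j}2(\sigma_j-\sigma_{j-1}).
\]
As $p_j$ increases, each $\xi_{t,j}$ enters the first sum with a positive coefficient and may be replaced by its upper bound. Replacing $\sigma_j$ by $s_j$ changes the second sum by at most $\sum_{j\ge j_0} j^{-2}(p_{j+1}-p_j)$. Hence
\[
V_t(1)\le\sum_{j=j_0}^N\int_{s_{j-1}}^{s_j}\Bigl(\frac{\theta_t^2}{2p_j}+\frac{p_j}2\Bigr)ds+C\sum_{j\ge j_0}\frac{\ln j}{j^{3/2}} .
\]
The integrand equals $\theta_t+(\theta_t-p_j)^2/(2p_j)\le\theta_t+Cj^{-1/2}$. So the right-hand side is at most $\int_0^1\theta_t\,ds+Cj_0^{-1/2}\ln j_0$, and \eqref{up} follows from~\eqref{theta}.

\smallskip
\emph{Step 2.} Next we show that, for all $A\ge4$,
\begin{equation}
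\pr\bigl(M\ge\sqrt2\,m-CA^{-1/6}-C\sqrt H\bigr)\ge ce^{-A}.
\label{low}
\end{equation}
By Lemma~1(c), we can choose $\mu$ so that $m\le\Psi(I_{\mu,t})<\infty$ for all $t\in\tau$. The relation
\[
w_t\bigl(2\cE_t(s)\bigr):=\int_0^s\theta_t\,dX_t
\]
defines a standard BM $w_t$ on $[0,2\cE_t(1)]$. Let $\Xi_t(s)$ be the martingale of Lemma~3, built from $w_t$ and evaluated at time $2\cE_t(s)$. Put $W:=\sum_t\mu\{t\}\Xi_t(1)$, so that $\exn W=1$.

The function $e^x(2+x)^{-2}$ increases on $[0,\infty)$, and $\cE_t\le I_{\mu,t}+A$. So, for $s=1-|t-t'|^\alpha$, Lemma~3 gives the deterministic bound
\[
\Xi_t(s)\le Ce^Ah\bigl(\mu(t,|t-t'|)\bigr),\qquad h(p):=p^{-1}(2-\ln p)^{-2}.
\]
By the independence of the increments after time $s$,
\[
\exn\,\Xi_t(1)\Xi_{t'}(1)=\exn\,\Xi_t(s)\Xi_{t'}(s)\le Ce^Ah\bigl(\mu(t,|t-t'|)\bigr).
\]
The function $h$ decreases on $(0,1]$. Ordering the points $t'$ by their distance from $t$, we see that $\sum_{t'}\mu\{t'\}h(\mu(t,|t-t'|))$ is a lower Riemann sum for $\int_0^1h(p)\,dp=1/2$. Thus $\exn W^2\le Ce^A$, and $\pr(W>0)\ge ce^{-A}$ by the Cauchy--Schwarz inequality.

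On $\{W>0\}$ there is a $t$ with $\Xi_t(1)>0$. For this $t$ and $g(u):=C(1+u)^{1/3}$, Lemma~3 shows that
\[
\Gamma(s):=\int_0^s\theta_t\,dX_t-2\cE_t(s)+g\bigl(2\cE_t(s)\bigr)\ge0,\qquad s\in[0,1].
\]
As $1/\theta_t$ is a non-increasing step function, summation by parts gives $\int_0^1\theta_t^{-1}d\Gamma\ge-g(0)/\theta_t(0+)$. In view of~\eqref{theta}, this implies
\[
X_t(1)\ge\int_0^1\theta_t\,ds-\frac{g(0)}{\sqrt{2A}}-\int_0^\infty\frac{g'(u)\,du}{\sqrt{\max(2A,u)}}\ge\sqrt2\,m-CA^{-1/6}.
\]
Choose the smallest such $t$. Given $X$, we have $Y_t\ge0$ with probability $1/2$, and then $M\ge\sqrt{1-\alpha}\,X_t(1)$. Since $\alpha m\le C\sqrt H$ by Lemma~2, we obtain~\eqref{low}.

\smallskip
\emph{Step 3.} From now on, $\mu$ attains the minimum in the definition of $m$. Take $A=4$ in~\eqref{up} and~\eqref{low}. By Lemma~1(b), the events $\{M\le\sqrt2m+C\}$ and $\{M\ge\sqrt2m-C\}$ both have probability at least~$c$. Concentration then shows that, for every grid,
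\begin{equation}
\exn|M-\sqrt2\,m|\le C.
\label{O1}
\end{equation}

Put $\ep:=\rho_H(\tau)+H$. By~\eqref{red}, it remains to prove that $\exn|M-\sqrt2m|\le C\ep^{1/9}$. By~\eqref{O1}, we may assume that $\ep$ is smaller than a suitable absolute constant. Then \eqref{rho} holds. Set $A:=\ep^{-3/4}$, $K:=\ep^{-7/4}$ and $r:=(1-\ep)^{1/\alpha}$, and call a point $t\in\tau$ heavy if $\mu(t,r)>e^{-K}$.

If $t$ is not heavy, then $I_{\mu,t}(\ep)\ge K$, and Lemma~1(b) gives $\Psi(I_{\mu,t}+A)\le m+\sqrt2\,\ep^{1/8}$.

If an interval $J=((i-1)r,ir]$ contains a heavy point, then $J$ and its two neighbors have total mass greater than $e^{-K}$. So there are at most $3e^K$ such intervals. For each of them, \eqref{rho} and \eqref{O1} applied to $\tau\cap J$ give $\exn\max_{\tau\cap J}Z\le\sqrt2(m-1/\ep)+C$. By concentration, the probability that $Z_t>\sqrt2m$ for some heavy $t$ is at most $3\exp(K-\ep^{-2}/2)\le e^{-A}$.

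Let $z:=\sqrt A/2$ and $\eta:=C\ep^{1/9}$. Combining the last two paragraphs with~\eqref{up}, and using \eqref{low} with $A/16$ in place of $A$, we get
\[
\pr(M>\sqrt2m+\eta)\le2e^{-4z^2}<\bP(2z),\qquad
\pr(M\ge\sqrt2m-\eta)\ge ce^{-z^2/4}>\bP(z).
\]
Hence $\sqrt2m-\eta\le q(z)\le q(2z)\le\sqrt2m+\eta$. By convexity, the slope of $q$ on $(-\infty,z)$ is at most $2\eta/z$. As the slope is at most $1$ everywhere,
\[
|q(x)-\sqrt2m|\le\eta(3+2|x|)+(x-2z)_+\quad\text{for all }x.
\]
Substituting $x=\zeta_0$ and taking expectations completes the proof of part~(i).

\medskip
(ii) By~\eqref{red}, $\int_0^1B^{H_k}_tdt\todi\zeta_0/\sqrt2$, so \eqref{clt} follows from~\eqref{main}.

For the converse, we first check that the maxima $M_k$ of $Z$ over $\tau_k$ satisfy
\begin{equation}
M_k-\sqrt2c_k\topr0.
\label{conc}
\end{equation}
In case~(a) this follows from~\eqref{red}. In case~(b), \eqref{Zp} gives $M_k-M_k'\topr0$, so that $(M_k'-\sqrt2c_k)-Z_0\todi\zeta_0$. The two terms on the left are independent and $Z_0\deq\zeta_0$. Hence the characteristic function of the first one tends to $1$, which gives~\eqref{conc}.

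By \eqref{O1} and~\eqref{conc}, $c_k=m_{H_k}(\tau_k)+O(1)$. Suppose that $\rho_{H_k}(\tau_k)>\ep>0$ along a subsequence. Then there are intervals $J_k=(x_k,y_k]$ of length at most $r_k:=(1-\ep)^{1/(2H_k)}$ such that $m_{H_k}(\tau_k\cap J_k)\ge c_k-O(1)$. Comparing covariances, we see that $\{Z_t\}$ has on $\tau_k\cap J_k$ the same law as $\{\sqrt\ep\,\zeta_0+\sqrt{1-\ep}\,Z_{(t-x_k)/r_k}\}$. So $\max_{\tau_k\cap J_k}Z$ is distributed as the sum of $\sqrt\ep\,\zeta_0$ and an independent variable. That variable has bounded variance by concentration, and mean at least $\sqrt2c_k-O(1)$ by~\eqref{O1}. Therefore $\pr(M_k>\sqrt2c_k+1)$ stays away from zero along the subsequence, contradicting~\eqref{conc}.\qed

\subsection*{Proof of Theorem 2}

We omit the index $k$.

(i) By Theorem~1(i), the sequence $\BB-m$ is tight. So either of the two assertions implies $m=\sqrt L+O(1)$. By Lemma~2, $m_H(\tau\cap J)\le\sqrt{(1-\ep)L}$ when $|J|^\alpha\le1-\ep$. Hence \eqref{rho} eventually holds for each fixed $\ep$, that is, $\rho_H(\tau)\to0$. The equivalence now follows from~\eqref{clt}.

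(ii) The profile $I^*$ of Lemma~2 satisfies $I^*(\sqrt\alpha)\ge\min(L,\alpha^{-1/2})\to\infty$. By Lemma~1(b) with $\ep=\sqrt\alpha$, both $\Psi(I^*+\ln4)$ and $\Psi((I^*-\ln6)_+)$ equal $m^*+o(1)$. So Lemma~2 gives the stated bounds for $m$. It also gives $m_H(\tau\cap J)\le\sqrt{1-\ep}\,m^*+o(1)$ when $|J|^\alpha\le1-\ep$. Note that $m^*\ge\min(\sqrt L,\alpha^{-1/2})\to\infty$. If $H\ln(n\delta)\to0$, then $m\sim m^*$, and so $\rho_H(\tau)\to0$.

(iii) By part~(ii), \eqref{clt} holds and $m=m^*+o(1)$. With $y:=(\alpha L-1)_+$, one has
\[
\sqrt L-m^*=\alpha^{-1/2}f(y),\qquad f(y):=\sqrt{1+y}+e^{-y/2}-2 .
\]
The function $f$ is increasing and $f(y)\sim y^3/24$ as $y\to0$. So $\sqrt L-m^*\to0$ if and only if $y=o(H^{1/6})$.\qed

\subsection*{Proof of Theorem 3}

Here the constants may depend on $\lambda_0$, and $n$ is large. Write $a:=a_n$, $b:=b_n$, $\lambda:=\alpha L$, $Z_i:=Z_{t_i}$ for $1\le i\le n$, and $k_{ij}:=-\ln|t_i-t_j|$. Put $F_0:=\Phi^n$, so that $F\ge F_0$ by Slepian's lemma.

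The normal hazard rate $\chi:=\Phi'/\bP$ satisfies $0<\chi'<1$, and $u\le\chi(u)\le u+1/u$ for $u>0$. Hence $cb/n\le e^{-b^2/2}\le Cb/n$,
\begin{equation}
0<\sqrt{2L}-b\sim\frac{\ln L}{2\sqrt{2L}},
\label{bn}
\end{equation}
and, for $x\ge0$,
\begin{equation}
n\bP(b+x/b)\le e^{-x},\qquad n\bP(b-x/b)\le e^{2x}.
\label{mills}
\end{equation}

\emph{Step 1.} We show that
\begin{equation}
F(b-x/b)\le e^{-cx},\qquad x\ge0 .
\label{tail}
\end{equation}
For $s\in[\alpha,1]$, let $S_i(s):=\sqrt\alpha\,Y_{t_i}+\sqrt{1-\alpha}\,X_{t_i}((s-\alpha)/(1-\alpha))$. This is a standard BM restricted to $[\alpha,1]$, with $S_i(1)=Z_i$. The increments of $S_j$ after time $\alpha(1+k_{ij})$ are independent of the whole path $S_i$. Put $\gamma:=(1-\lambda_0)/2$, and let $A_i$ be the event that $b<Z_i\le b+1/b$ and
\[
S_i(\alpha k)-\alpha kZ_i\le(\gamma k+C_1)/b\quad\text{for all integers }1\le k\le L+2 .
\]
The left-hand sides are jointly independent of $Z_i$ and have variances at most $\alpha k\le2k/b^2$. So the $k$th inequality fails with probability at most $e^{-\gamma^2k/4-\gamma C_1/2}$. For a large enough constant $C_1$, this and \eqref{mills} give $\pr(A_i)\ge c/n$.

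For $j\ne i$, take $k:=\lceil1+k_{ij}\rceil$ and $s:=\alpha k\le\lambda_0+2/L$. On $A_j$,
\[
\frac{S_j(1)-S_j(s)}{\sqrt{1-s}}\ge y:=b\sqrt{1-s}-\frac{\gamma k+C_1}{b\sqrt{1-s}} .
\]
Here $y\ge cb$ and $y^2/2\ge b^2/2-(\lambda_0+\gamma)k-C_1$. By independence,
\[
\pr(A_i\cap A_j)\le\pr(A_i)\bP(y)\le C\,\pr(A_i)\,n^{-1}|t_i-t_j|^{\gamma-1}.
\]
Thus $\sum_j\pr(A_i\cap A_j)\le C\pr(A_i)$, and the Cauchy--Schwarz inequality yields $\pr(M>b)\ge c$.

The function $\psi(x):=-\ln F(b-x/b)$ is convex, and we have just shown that $\psi(0)\ge c$. By~\eqref{mills}, $\psi(-x_0)\le c/2$ for a large constant $x_0$. Now \eqref{tail} follows by convexity.

\smallskip
\emph{Step 2.} Next we prove that
\begin{equation}
\int(F-F_0)(u)\,du\le C(\lambda/b+b^{-3}).
\label{W1}
\end{equation}
By \eqref{mills} and~\eqref{tail}, the integral is at most $C/b$. So we may assume that $\lambda\le\lambda_1$, for a small constant $\lambda_1\le1/4$. Then $r_{ij}:=\exn Z_iZ_j\le\alpha k_{ij}\le1/4$ for $i\ne j$. Let $Z^h_i:=\sqrt h\,Z_i+\sqrt{1-h}\,\zeta_i$. Plackett's identity~\cite{Pl} states that
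\begin{equation}
F(u)-F_0(u)=\int_0^1\sum_{i<j}r_{ij}\,\frac{e^{-u^2/(1+hr_{ij})}}{2\pi(1-h^2r_{ij}^2)^{1/2}}\,
\pr\Bigl(\max_{l\ne i,j}Z^h_l\le u\Bigm|Z^h_i=Z^h_j=u\Bigr)dh .
\label{pl}
\end{equation}

To bound the conditional probability, let $\Sigma$ be the covariance matrix of $(Z_i^h,Z_j^h)$ and put $(U,U'):=(Z_i^h,Z_j^h)\Sigma^{-1}$. For all $l$, we can write
\[
Z^h_l=R_l+U\,\exn Z_l^hZ_i^h+U'\,\exn Z_l^hZ_j^h,
\]
where the vector $R$ is independent of $(U,U')$ and both covariances are non-negative. For $u\ge0$, the conditioning in~\eqref{pl} makes $U,U'\ge0$. On the other hand, $U$ and $U'$ have correlation at least $-1/4$, so $\pr(U\le0,U'\le0)\ge1/6$. The conditional probability is therefore at most
\[
\pr(\max_lR_l\le u)\le6\,\pr(\max_lZ_l^h\le u)\le6F(u),
\]
the last step being Slepian's lemma.

For $u=b-x/b\ge0$, we have $u^2\ge b^2-2x$ and $b^2r_{ij}\le2\lambda k_{ij}\le k_{ij}/2$. So \eqref{pl} gives
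\begin{equation}
\frac{F(u)-F_0(u)}{F(u)}\le C(e^x+e^{2x})\frac{\lambda}{n^2}\sum_{i<j}k_{ij}e^{k_{ij}/2}\le C\lambda(e^x+e^{2x}).
\label{ratio}
\end{equation}
Since $F_0(b-x/b)\to\exp(-e^x)$ and $e^2-e>3$, it follows that $\psi(2)-\psi(1)\ge3$ when $\lambda_1$ is small. By convexity, $F(b-x/b)\le\min(1,e^{6-3x})$. Using this bound together with~\eqref{ratio} for $x\le b^2$, and on its own for $x>b^2$, we obtain~\eqref{W1}.

\smallskip
\emph{Step 3.} In the opposite direction, for all $\lambda\le\lambda_0$,
\begin{equation}
F(u)-F_0(u)\ge c\lambda\quad\text{for }u\in[b+9/b,\,b+10/b].
\label{opp}
\end{equation}
Indeed, replace $r_{ij}$ by $1-2^{-\alpha}\in[c\alpha,\alpha]$ when $i<j\le n/2$, and by $0$ for the other pairs. By Slepian's lemma, this can only decrease $F$. Apply~\eqref{pl} to the new vector. Under the conditioning, the other coordinates have means at most $2\alpha u\le8/b$ and variances at most~$1$. So the conditional probability is at least $1-e^{-1}$ by~\eqref{mills}. As $e^{-u^2}\ge cb^2/n^2$, we get~\eqref{opp}.

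\smallskip
\emph{Step 4.} Now we separate $Z_0$ from $M$. Let $T$ and $T'$ be the points of $\tau$ at which $Z$ and $Z'$ attain their maxima. By~\eqref{Zp},
\[
|M-M'|\le\alpha|\zeta_0-Z_0|\,|\ln(T\wedge T')| .
\]
By \eqref{mills} and~\eqref{tail},
\[
\pr(T\le e^{-3x})\le F(b-x/b)+ne^{-3x}\bP(b-x/b)\le e^{-cx}+e^{-x},
\]
and $T'\deq T$. Taking $x=C\ln L$, we see that $|M-M'|\le CH(\ln L)^2$ outside an event of probability at most $CL^{-2}$. The variable $M'-Z_0$ has distribution function $F*\Phi$, whose density is at most~$1$. Since $\sqrt2\,\BB=M-Z_0$,
\begin{equation}
\sup_x\bigl|\pr(\BB\le x)-(F*\Phi)(\sqrt2x)\bigr|\le C\bigl(H(\ln L)^2+L^{-2}\bigr).
\label{dec}
\end{equation}

\emph{Step 5.} Let $u=b+y/a$. For $|y|\le\sqrt b$,
\[
\ln\bigl(n\bP(u)\bigr)=-\int_b^u\chi(v)\,dv=-y+O\bigl((1+y^2)/b^2\bigr).
\]
As $|F_0-e^{-n\bP}|\le C/n$, we get $|F_0(u)-\Lambda_n(u)|\le Cb^{-2}(1+y^2)e^{-|y|}+C/n$ for these $y$. For $|y|>\sqrt b$, the difference is at most $Ce^{-c|y|}$ by \eqref{mills} and~\eqref{tail}. Therefore
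\begin{equation}
\int|F_0-\Lambda_n|(u)\,du\le Cb^{-3}.
\label{gum}
\end{equation}

To conclude, note that $\lambda/b$ is of order $H\sqrt L$ and
\[
(F*\Phi-\Lambda_n*\Phi)(y)=\int(F-\Lambda_n)(u)\,\Phi'(y-u)\,du .
\]
The upper bound of the theorem follows from \eqref{W1}, \eqref{dec} and~\eqref{gum}. For the lower bound, take $y=b$ and use $F\ge F_0$ and~\eqref{opp} in place of~\eqref{W1}. Finally, both the upper bound and $\sup_y|(\Lambda_n*\Phi)(y)-\Phi(y-b)|$ are $O(L^{-1/2})$, whereas by~\eqref{bn}
\[
\sup_y\bigl|\Phi(y-b)-\Phi(y-\sqrt{2L})\bigr|\sim\frac{\sqrt{2L}-b}{\sqrt{2\pi}}\sim\frac{\ln L}{4\sqrt{\pi L}} .
\]
This proves the last assertion.\qed

\appendix
\section*{Appendix}

Call $I:[0,1]\to[0,\infty)$ a profile if it is non-decreasing, left-continuous and constant near~$1$. For example, $I_{\mu,t}$ is a profile when $\mu\{t\}>0$. The convex minorant of $I$ is the greatest convex function $\cE\le I$ with $\cE(0)=0$.

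\begin{lemo}
Let $I$ be a profile with convex minorant $\cE$.

{\rm (a)} The function $\cE$ is non-decreasing and Lipschitz, $\cE(1)=I(1)$, and $\cE$ is affine near every $s\in(0,1)$ with $\cE(s)<I(s)$. Moreover, $\Psi(I)=\int_0^1\sqrt{\cE'(s)}\,ds$.

{\rm (b)} For $A>0$ one has $\Psi(I+A)\le\Psi(I)+\sqrt A$. If $I(\ep)\ge K>0$, then also $\Psi(I+A)\le\Psi(I)+\sqrt{A(\ep+A/K)}$.

{\rm (c)} The minimum defining $m_H(\tau)$ is attained at a measure charging every point of $\tau$. There is also a measure $\mu$ charging every point such that $\Psi(I_{\mu,t})\ge m_H(\tau)$ for all $t\in\tau$.
\end{lemo}

\begin{proof}
(a) If $I$ is constant on $[1-\eta,1]$, then $\cE(s)\ge I(1)(s-1+\eta)_+/\eta$. This gives the first three claims. The function $I$ is lower semicontinuous. So, if $\cE(s)<I(s)$, a short chord of $\cE$ around $s$ stays below $I$, and by maximality it coincides with $\cE$.

The function $v:=\sqrt{\cE'}$ is admissible in the definition of $\Psi(I)$. Let $w$ be any admissible function. Then $\int_0^s(w^2-v^2)\le I(s)-\cE(s)$, and the right-hand side vanishes at $s=1$ and at all points of increase of $v$ in $(0,1)$. Integration by parts gives $\int_0^1(w^2-v^2)/(v+\eta)\le0$ for every $\eta>0$. Since $2w\le v+\eta+w^2/(v+\eta)$, we get $\int_0^1w\le\int_0^1v+\eta/2$.

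(b) Let $\cE$ now be the convex minorant of $I+A$, let $v:=\sqrt{\cE'}$, and choose $\sigma$ with $\cE(\sigma)=A$. Then $v{\bf 1}_{(\sigma,1]}$ is admissible for $I$, and $\int_0^\sigma v\le\sqrt{A\sigma}\le\sqrt A$. If $I(\ep)\ge K$, then $\cE(s)\ge K(s-\ep)_+$, so that $\sigma\le\ep+A/K$.

(c) By~(b), the map $\mu\mapsto\Psi(I_{\mu,t})$ is finite and continuous where $\mu\{t\}>0$. Taking $v$ constant on $(1-\delta(\tau)^\alpha,1]$ and zero elsewhere, we get $\Psi(I_{\mu,t})\ge\delta(\tau)^H(-\ln\mu\{t\})^{1/2}$. So the map is continuous from the simplex of probability measures to $[0,\infty]$, and infinite exactly where $\mu\{t\}=0$. The first claim follows.

The sets $C_t:=\{\mu:\Psi(I_{\mu,t})=\min_{t'}\Psi(I_{\mu,t'})\}$ are closed, and each $\mu$ belongs to some $C_t$ with $\mu\{t\}>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, sets with these two properties have a common point. At that point all the values $\Psi(I_{\mu,t})$ are finite and equal, and hence at least $m_H(\tau)$.
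\end{proof}

\begin{lemo}
Let $I^*(s):=\min\{L,-\alpha^{-1}\ln(1-s)\}$. Then $\Psi(I^*)=m^*(H,n)$. For every $n$-point grid $\tau$ and every $J=(x,y]$ meeting $\tau$ with $|J|\le1$,
\begin{gather*}
m_H(\tau\cap J)\le|J|^H\min\bigl\{\sqrt L,\Psi(I^*+\ln4)\bigr\},\\
m_H(\tau)\ge(n\delta(\tau))^H\,\Psi\bigl((I^*-\ln6)_+\bigr).
\end{gather*}
In particular, $m_H(\tau)\le\sqrt{2/H}+\sqrt{\ln4}$.
\end{lemo}

\begin{proof}
If $\alpha L\le1$, the convex minorant of $I^*$ is $Ls$. Otherwise it equals $I^*$ up to $s_*:=1-e^{1-\alpha L}$ and then follows the tangent, which reaches $L$ at $s=1$. By Lemma~1(a), $\Psi(I^*)$ equals $\sqrt L$ in the first case and $\alpha^{-1/2}(2-\sqrt{1-s_*})$ in the second, as claimed.

For $\ell\in(0,1]$, put $I^{(\ell)}(s):=I(1-(1-s)\ell^{-\alpha})$ if $s>1-\ell^\alpha$, and $I^{(\ell)}(s):=0$ otherwise. A change of variables gives $\Psi(I^{(\ell)})=\ell^H\Psi(I)$. Shrinking a grid by the factor $\ell$ turns $I_{\mu,t}$ into $I_{\mu,t}^{(\ell)}$. As the upper bound increases with $n$, it is enough to prove it for $J=(0,1]$.

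Let $\nu$ be the uniform distribution on $\tau$. Then $I_{\nu,t}\le L$, which gives the bound $\sqrt L$. Let $\nu'$ be the image of the Lebesgue measure on $[0,1]$ under the map to a nearest point of $\tau$. Every point within $r/2$ of $t\in\tau$ is mapped to within $r$ of $t$, so $\nu'(t,r)\ge r/2$ for $r\le1$. Hence $\mu:=(\nu+\nu')/2$ satisfies $I_{\mu,t}\le I^*+\ln4$.

For the lower bound, take any $\mu$. There is a $t\in\tau$ such that $\mu(t,r)\le2\nu(t,r)$ for all $r\ge0$. Otherwise $\tau$ would be covered by finitely many closed intervals $Q$ with $\mu(Q)>2\nu(Q)$. A minimal subcover covers no point of the line more than twice, and summing over it would give $2>2$. For this $t$ and $\ell:=n\delta(\tau)$,
\[
\mu(t,r)\le2(1/n+2r/\ell)\le6\max(1/n,r/\ell).
\]
So $I_{\mu,t}\ge((I^*-\ln6)_+)^{(\ell)}$, as required. The last assertion follows from the upper bound and Lemma~1(b).
\end{proof}

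\begin{lemo}
Let $w$ be a standard BM. There is a non-negative martingale $\{\Xi(u)\}_{u\ge0}$ in the filtration of $w$ with $\Xi(0)=1$ such that, for each $u$, almost surely,
\[
\Xi(u)\le Ce^{u/2}(2+u/2)^{-2},
\]
and $w(x)\ge x-C(1+x)^{1/3}$ for all $x\le u$ on the event $\{\Xi(u)>0\}$.
\end{lemo}

\begin{proof}
Put $u_0:=0$ and $u_j:=8^j$ for $j\ge1$. For a standard BM $\beta$ with filtration $\{\mathcal F_u\}$, the events
\[
\Omega_j:=\bigl\{|\beta(x)-\beta(u_{j-1})|\le2^j\text{ for all }x\in[u_{j-1},u_j]\bigr\}
\]
are independent. The classical bound $\pr(\max_{x\le T}|\beta(x)|\le1)\ge e^{-CT}$, $T\ge1$, and scaling give $\pr(\Omega_j)\ge\exp(-C2^j)$. The formula
\[
N_u(\beta):=\exn\Bigl(\prod_{i\le j}\frac{{\bf 1}(\Omega_i)}{\pr(\Omega_i)}\Bigm|\mathcal F_u\Bigr),\qquad u\le u_j,
\]
does not depend on $j$ and defines a martingale with $N_0=1$. For $u\in[u_{j-1},u_j]$ one has $2^j\le2(1+u)^{1/3}$. So there is a constant $C_0$ such that $\ln N_u\le C_0(1+u)^{1/3}$, and $|\beta(x)|\le C_0(1+x)^{1/3}$ for all $x\le u$ on $\{N_u>0\}$.

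Now let $f(u):=u-3C_0((1+u)^{1/3}-1)$, substitute $\beta:=w-f$, and put
\[
\Xi(u):=N_u(\beta)\exp\Bigl(\int_0^uf'\,d\beta+\frac12\int_0^uf'(x)^2dx\Bigr).
\]
The exponential factor is the Cameron--Martin density under which $\beta$ is a standard BM. Hence $\Xi$ is a martingale. On $\{\Xi(u)>0\}$, the bound for $w=f+\beta$ follows from that for $\beta$. On the same event, integration by parts gives $\int_0^uf'd\beta\le C_0(1+u)^{1/3}+C$. Also, $\frac12\int_0^uf'(x)^2dx\le u/2-3C_0(1+u)^{1/3}+C$. Adding up, we get $\ln\Xi(u)\le u/2-C_0(1+u)^{1/3}+C$, which implies the stated bound.
\end{proof}

\end{document}
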